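# Device-to-Device Secure Coded Caching with Colluding Users: The Order of the Minimum Cache Size for Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In device-to-device (D2D) secure coded caching, a server fills the caches of $K$ users from a library of $N$ files and then leaves. The users serve each other in one round of broadcasts and must learn nothing about the files they did not request. If the caches are too small, this is impossible at any rate. This paper studies the smallest feasible cache size when up to $\ell$ curious users may pool their caches; $\ell=1$ is the model of Zewail and Yener. For linear codes, we determine this size within an absolute constant factor for all $N\ge2$, $K\ge3$ and $1\le\ell<K$. For $\ell=K-1$, the linear minimum is $N+\Theta(\sqrt m\log(2K/m))$ files, where $m=\min(N,K)$, whereas pairwise keying uses $N+2(K-1)$. The scheme caches zero-sum keys and turns them into pairwise keys once the demands are known. For unrestricted codes and $\ell=K-1$, we prove the lower bound $N+\Omega(m^{1/3}+\log K)$ and show that the minimum for two files is $\ln K+O(1)$. Finally, let $\ell=1$, $K\ge N$ and $\nu=(N-1)/K$. We show that the linear minimum is $1+2\sqrt\nu+O(\nu)$, and that every code needs at least $1+\sqrt{2\nu}-2\nu$.

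**Index Terms.** Device-to-device communications, coded caching, secure caching, collusion, key distribution, converse bounds.

## I. Introduction

Coded caching stores content ahead of the requests so that one transmission can later serve several users [1]. In its device-to-device (D2D) form, the users carry out the delivery themselves [2]. Their caches must then hold the whole library, so there is a cache size below which the system cannot operate.

Secure caching adds the requirement that a user learn only its requested file [3]. With delivery by the server, the end points of the memory-rate trade-off [4] and the three-user trade-off [5] are known, and colluding users have been studied in [6]. Zewail and Yener [7] introduced the D2D version. For each integer $1\le t<K$, their scheme has rate $K/t$ and cache size $1+1/t+Nt/(K-t)$. Concentrating on $N\ge K$, they give $2+N/(K-1)$ as the smallest cache size at which it applies [7, Remark 4]. Reference [8] treats limited radio range and recovers the same points under full connectivity. Both works protect the files from one user at a time. Collusion in D2D caching has been considered for the privacy of demands [9], which is a different requirement.

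In this paper, we ask how far the cache size of [7] can be lowered, and what it costs to extend its guarantee to coalitions of $\ell$ users. Let $u=K-\ell$. The direct extension of the $t=1$ scheme uses shares of size $1/u$ and one key for each ordered pair of users, for a cache size of $(N+2(K-1))/u$. When $u$ and $N$ are small, almost all of this memory holds keys. We show that most of them are unnecessary. Define

$$q=\min\Big\{\sqrt N,\sqrt K,\frac Ku\Big\},\qquad \Gamma=q\log_2\frac{2K}{q\max(q,u)}. \tag{1}$$

Note that $\Gamma\ge q\ge1$. With $m=\min(N,K)$, our results are as follows.

- For linear codes and every $\ell$, the minimum cache size is $\Theta(N/u+\Gamma)$. For $\ell=K-1$, it is $N+\Theta(\sqrt m\log(2K/m))$ (Theorem 5).
- For unrestricted codes, logarithmic growth in $K/u$ is unavoidable (Theorem 3). For $\ell=K-1$, so is an overhead of order $m^{1/3}$ above $N$ (Theorem 4).
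- In the model of [7] with $K\gg N$, the minimum exceeds one file by $\Theta(\sqrt{(N-1)/K})$. The leading constant is exactly $2$ for linear codes and lies between $\sqrt2$ and $2$ in general (Theorem 6).

The problem is related to key predistribution. If every two users must be able to agree on a key by themselves, in secrecy from $\ell$ others, then each stores $\Omega(\ell)$ times the key length [10], [11]. Our savings come from letting the other users help, even those in the coalition, as in the helper model of Csiszár and Narayan [12]. The new difficulty is that up to $N$ groups need keys at once, from a source fixed before the groups are known.

Several tools are borrowed. Zero-sum keys go back to [13]. Theorem 3 iterates the secret-key converse of [12], and a harmonic key size also arises in secure summation with user selection [14]. The linear converse adapts the argument behind Ingleton's inequality [15], and Theorem 4 uses the copy technique of [16], [17]. Section V uses the difference sharing of [18], a counting argument close to the grouped converse of [18], and a Harder–Narasimhan filtration (see, e.g., [19]).

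Section II gives the model, Section III the scheme and Section IV the lower bounds. Section V treats $\ell=1$. Section VI compares the bounds numerically, and Section VII concludes. We write $[L]=\{1,\dots,L\}$ and $\mathcal H_L=\sum_{i=1}^L1/i$. All implied constants are absolute.

## II. System Model

There are $K\ge3$ users and $N\ge2$ independent files $W_1,\dots,W_N$, each made of $F$ uniform symbols. Sizes and entropies are measured in files. For a set $C$ of users, $Z_C=(Z_k)_{k\in C}$, and $Z_{-k}$ denotes all caches other than $Z_k$.

### A. Cache Placement Phase

The server computes the caches $Z_1,\dots,Z_K$ from the files and its private randomness, subject to $H(Z_k)\le M$.

### B. Delivery Phase

A demand vector $\mathbf d\in[N]^K$ is announced. User $k$ broadcasts a function $X_k$ of $(Z_k,\mathbf d)$. It then decodes $W_{d_k}$ from $Z_k$ and $X=(X_1,\dots,X_K)$. The users that request a given file form a *group*.

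### C. System Requirements

Fix $\ell\in[K-1]$. The users follow the protocol, but up to $\ell$ of them may pool their caches.

**Definition 1.** A cache size $M$ is *feasible* if there are codes with $F\to\infty$ such that, for every $\mathbf d$, the error probabilities vanish and the leakage

$$I\big((W_n)_{n\notin\{d_k:k\in C\}};\,Z_C,X\big), \tag{2}$$

in bits, vanishes for every $C$ with $1\le|C|\le\ell$. The infimum of the feasible sizes is $M^*$.

The rate is unconstrained. Requiring (2) to vanish for $C=\emptyset$ is the secure delivery condition of [7]. Our lower bounds do not assume it.

**Definition 2.** A code is *linear* if the server's randomness is a uniform vector over a finite field and, for each $\mathbf d$, all caches and signals are linear over that field. The corresponding infimum is $M^*_{\rm lin}\ge M^*$.

In a linear code, we identify each variable with the space of linear forms that it determines. Entropy is then dimension, and mutual information is the dimension of an intersection. Error probability below $1/2$ and leakage below one bit force both to be zero. For unrestricted codes, we omit the $o(1)$ terms due to Fano's inequality and (2). Each is used a number of times that does not depend on $F$.

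**Remark 1.** Let $|C|\le\ell$. If all of $C$ requests $W_1$, then $(Z_C,W_1)$ is independent of the other files. If all of $C$ requests $W_2$, then $Z_C$ is independent of $W_1$. Hence $Z_C$ is independent of the library, which all $K$ caches together determine. Therefore

$$H(Z_U\mid Z_{U^c})\ge N\quad\text{whenever }|U|=u, \tag{3}$$

and $M\ge N/u$. Also $M\ge1$: if $d_1\ne d_2$, then $W_{d_1}$ is independent of $X$ and determined by $(Z_1,X)$.

## III. Coded Caching Scheme with Zero-Sum Keys

A *zero-sum key* on a set $T$ of users is a tuple of symbols $(\rho_k)_{k\in T}$, uniform subject to $\sum_k\rho_k=0$. User $k$ stores $\rho_k$. Any $|T|-1$ entries are independent and uniform. If all but two members of $T$ publish their entries, the remaining two share a secret symbol. Thus a key can serve any pair in $T$, but only one. Small sets seldom contain a pair that needs a key, and large sets contain too many. Balancing the two effects gives the square root in (1).

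We take the field large enough, and $F$ divisible enough that all counts below are integers. A *pool* of size $\Lambda$ and density $p$ consists of $\Lambda F$ independent keys, each with a label $T\subseteq[K]$. The fraction with label $T$ is exactly $p^{|T|}(1-p)^{K-|T|}$.

**Lemma 1.** Suppose that each request $\alpha$ asks for $\omega_\alpha F>0$ keys whose labels contain a set $P_\alpha$. A pool can meet all requests with distinct keys if

$$\Lambda p^{|P_\alpha|}\ge\sum_\beta\omega_\beta\,p^{|P_\beta\setminus P_\alpha|}\quad\text{for every }\alpha. \tag{4}$$

*Proof.* Let $\omega(T)=\sum_{\beta:P_\beta\subseteq T}\omega_\beta$. Give request $\alpha$ the fraction $\omega_\alpha/\omega(T)$ of every key with label $T\supseteq P_\alpha$. It receives

$$\Lambda p^{|P_\alpha|}\,\omega_\alpha\,\mathbb E[1/\omega(T)\mid T\supseteq P_\alpha].$$

The right side of (4) is $\mathbb E[\omega(T)\mid T\supseteq P_\alpha]$, so this amount is at least $\omega_\alpha$ by Jensen's inequality. Integrality of bipartite flows gives an assignment of whole keys. ∎

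### A. Cache Placement Phase

Set $z=\lceil K/u\rceil$, $g_0=\max(1,u/q)$ and $c=\lfloor\min(K,Ng_0)\rfloor$. The server places three kinds of content, using independent randomness throughout.

*File shares.* Each file is encoded into $2F$ coded symbols, any $F$ of which are independent of it, by non-perfect secret sharing [20]. The coded symbols are divided equally among the sets $D\subseteq[K]$ of size $z$. A symbol $x$ assigned to $D$ is split uniformly as $x=\sum_{k\in D}x_k$, and user $k$ stores $x_k$. We put $x_k=0$ for $k\notin D$.

*Entry keys.* For each $D$, there is a pool of density $1/u$ and size $2(u+c)/\binom Kz$. A key with label $T$ in this pool is a zero-sum key on $T\cup D$.

*Pair keys.* For each power of two $g$ with $g_0<g<2K$, let

$$n_g=\min(N,2K/g),\qquad p_g=\frac1{g\lceil\sqrt{n_g}\rceil}.$$

There is a pool of density $p_g$ and size $28/(gp_g^2)$. A key with label $T$ in this pool is a zero-sum key on $T$.

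When $u=1$, we have $D=[K]$. In this case the coded symbols are the $F$ file symbols themselves, and there are no entry keys.

### B. Coded Delivery Phase

A group of more than $g_0$ users forms one *cell*. A group of at most $g_0$ users is split into single-user cells. There are at most $c$ cells.

For each cell $G$ and each coded symbol $x$ of its file, choose a *center* $i\in G$. For every $D$, each member of $G$ is the center for an equal number of the symbols assigned to $D$. The following signals are then sent.

1. Take an unused entry key $\rho$ from the pool of $D$, with label $T\ni i$. Each $k\in(T\cup D)\setminus\{i\}$ broadcasts $x_k+\rho_k$. Then $x$ is the sum of these signals and of $y=x_i+\rho_i$, which user $i$ has in its cache. For $u=1$, this step is carried out with $\rho=0$.
2. For each $l\in G\setminus\{i\}$, take an unused pair key $\rho'$ with label $T'\supseteq\{i,l\}$, from the pool with $g/2<|G|\le g$. User $i$ broadcasts $y+\rho'_i$, and each $k\in T'\setminus\{i,l\}$ broadcasts $\rho'_k$. User $l$ adds $\rho'_l$ to the sum of these signals and obtains $y$.

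Every signal depends only on its sender's cache, so both steps take place in the same round. Every member of $G$ recovers all coded symbols of its file.

It remains to check that the pools suffice. From the entry pool of $D$, a member of $G$ requests $2/(|G|\binom Kz)$. The right side of (4) is therefore at most $(2+2c/u)/\binom Kz$, which equals the left side.

The pair pool of $g$ serves at most $n_g$ groups. An unordered pair in such a group $G$ requests at most $4/|G|\le8/g$. At most $2g$ other requesting pairs meet it, and at most $n_gg^2/2$ are disjoint from it. The right side of (4) is therefore at most

$$\frac8g\Big(1+2gp_g+\frac{n_gg^2p_g^2}2\Big)\le\frac{28}g,$$

and $28/g$ is the left side.

### C. Memory Calculation

A user lies in a fraction $z/K\le2/u$ of the sets $D$. Its file shares occupy at most $4N/u$, and its entry keys at most $6(1+c/u)$.

If $u\le q$, then $c\le N$. If $u>q$, then $q$ equals $\sqrt N$ or $K/u$, and in both cases $c/u\le q$. Hence shares and entry keys together occupy at most $10N/u+12\Gamma$. For $u=1$, they occupy exactly $N$.

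The pair pool of $g$ occupies $28\lceil\sqrt{n_g}\rceil\le56\sqrt{n_g}$ at each user. For $g>g_0$, each of the three possible values of $q$ gives $n_g\le2q^2$. Thus

$$\sqrt{n_g}\le\sqrt2\,\min\big(q,\sqrt{K/g}\big).$$

The interval $(g_0,K/q^2]$ contains at most $1+\log_2(K/(q^2g_0))=\Gamma/q$ powers of two. The terms with $g>K/q^2$ are bounded by a geometric series of sum at most $5q$. Consequently $\sum_g\sqrt{n_g}\le7\Gamma$. Together with the secrecy analysis below, this gives the following theorem.

**Theorem 1.** For every $\ell\in[K-1]$, we have $M^*_{\rm lin}\le10N/u+404\,\Gamma$. For $\ell=K-1$, we have $M^*_{\rm lin}\le N+392\,\Gamma$. The scheme has zero error and zero leakage, and it provides secure delivery.

### D. Secrecy Analysis

Fix $\mathbf d$ and a set $C$ with $0\le|C|\le\ell$. Different files use independent shares and distinct keys. It is therefore enough to show that, for each file not requested in $C$, the part of the coalition's view associated with that file is independent of it. All centers and recipients of such a file lie outside $C$.

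In Step 2, the coalition sees at most $y+\rho'_i$ and the entries $\rho'_k$ with $k\ne i,l$. The entry $\rho'_l$ appears in no signal. These observations are uniform and independent of all variables outside this key, so they can be discarded.

After that, the entry $\rho_i$ of Step 1 no longer appears in the view. The other entries of $\rho$ are independent and uniform, so the signals of users outside $C$ are one-time padded. The view can thus be simulated from the shares $(x_k)_{k\in C}$. These reveal only the coded symbols with $D\subseteq C$, whose fraction is at most $(\ell/K)^z\le1/e<1/2$. Those symbols are independent of the file.

For $u=1$, Step 1 is sent in the clear, but the center's share of each symbol stays hidden. For a file that nobody requests, the share of any user outside $C$ stays hidden. In both cases the view is independent of the file.

### E. An Illustrative Example

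Let $K=3$ and $\ell=2$. Split each file as $W_n=W_{n,1}+W_{n,2}+W_{n,3}$, and store one zero-sum key of file length. For $\mathbf d=(1,1,2)$, the users send

$$X_1=(W_{1,1}+\rho_1,\;W_{2,1}),\qquad X_2=(W_{1,2},\;W_{2,2}),\qquad X_3=(W_{1,3},\;\rho_3).$$

User 3 enables user 2 to compute $\rho_1$ without knowing $\rho_1$ itself. The same key serves whichever two users have equal demands. Three distinct demands need no key. Three equal demands can be served in the clear if secure delivery is not required. Thus $M=N+1$ is feasible, and Theorem 3 will show that it is optimal.

### F. A Sharper Key Distribution for $\ell=K-1$

Much smaller constants result from mixing the densities continuously. Let $u=1$ and fix a rational $\lambda>0$. Replace the pair pools by zero-sum keys of total size

$$\lambda\int_0^1p^{|T|-2}(1-p)^{K-|T|}\,dp$$

on each set $T$ with $|T|\ge2$. Each user stores keys of size

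$$\lambda\int_0^1\frac{1-(1-p)^{K-1}}p\,dp=\lambda\mathcal H_{K-1}.$$

A group of $a+1$ users needs keys of total size $a$, divided equally among its pairs. A random set of density $p$ contains at most one of these users with probability $\varphi_a(p)=(1-p)^a(1+ap)$. Since $\varphi_a'(p)=-a(a+1)p(1-p)^{a-1}$, integration by parts gives

$$\int_0^1\frac{1-\varphi_a(p)}{p^2}\,dp=a\qquad\text{for all real }a\ge1.$$

Moreover,

$$\frac{-\ln\varphi_a(p)}{a^2}=\frac{-\ln(1-p)-p}{a}+\int_0^p\frac{v\,dv}{1+av}$$

decreases in $a$. Hence $\prod_j\varphi_{a_j}\le\varphi_a$ for $a=(\sum_ja_j^2)^{1/2}$.

Now consider any $n$ groups, of sizes $a_j+1\ge2$. The keys usable by at least one of them have total size at least

$$\lambda\Big(\sum_ja_j^2\Big)^{1/2}\ge\frac{\lambda}{\sqrt n}\sum_ja_j.$$

By Hall's condition, a fractional assignment of keys to groups exists whenever $\lambda^2$ is at least the number of groups with two or more users. Split each assigned amount equally among the group's pairs in $T$, and average over the permutations within each group. Each pair then receives its required amount, and integrality follows as in Lemma 1.

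For $N=2$, we may instead serve the smaller group with $\lambda=1$. The larger group has at least $K/2$ users, so ordinary pairwise keys of size $4/K$ suffice for it. We have proved the following theorem.

**Theorem 2.** For $\ell=K-1$,

$$M^*_{\rm lin}\le N+\sqrt{\min(N,\lfloor K/2\rfloor)}\;\mathcal H_{K-1}.$$

If $N=2$, then also $M^*_{\rm lin}\le6+\mathcal H_{K-1}$.

### G. Discussion

For $\ell=K-1$ and many files, the small cache costs little in rate. Each key entry and each share of a requested file contributes at most one transmitted symbol, so the sum rate is at most $K(m+M-N)$.

Conversely, in any code $Z_{-k}$ is independent of the library, while $(Z_{-k},X_k)$ determines every file requested by the other users. A demand with $m$ distinct files therefore needs sum rate at least $(K-1)m$, whatever the cache size. The ratio of the two rates tends to one when $m/\log^2K\to\infty$.

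## IV. Lower Bounds

Let $h(i)$ be the average of $H(Z_k\mid Z_{U^c})$ over all sets $U$ of size $i$ and all $k\in U$. Then $\delta_i=h(i+1)-h(i)\ge0$ is the average of $I(Z_k;Z_l\mid Z_{U^c})$ over $|U|=i+1$ and distinct $k,l\in U$. Put

$$\mu=\sum_{i=1}^{K-1}\delta_i=\frac1K\sum_kI(Z_k;Z_{-k}).$$

We always have $\mu\le M$. For $u=1$, (3) gives $I(Z_k;Z_{-k})\le M-N$ for every $k$, and hence $\mu\le M-N$.

### A. Unrestricted Codes

Let a set $S$ of $g$ users request $W_1$, where $u<g\le K-1$, and let $C=S^c$ request $W_2$. Then $W_1$ is independent of $(X,Z_C)$ and is decoded by every $k\in S$. Therefore

$$H(Z_k\mid X,W_1,Z_C)=H(Z_k\mid X,Z_C)-1\le H(Z_k\mid Z_C)-H(X_k\mid Z_C)-1.$$

It follows that

$$H(Z_S\mid Z_C)\le H(X_S\mid Z_C)+1+\sum_{k\in S}H(Z_k\mid X,W_1,Z_C)\le\sum_{k\in S}H(Z_k\mid Z_C)-(g-1).$$

The average of the left side over $S$ is $f(g)=\sum_{i\le g}h(i)$. Averaging thus gives

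$$h(g)\ge1+\frac{f(g-1)}{g-1},\qquad\text{and so}\qquad\frac{f(g)}g\ge\frac{f(g-1)}{g-1}+\frac1g.$$

By (3), $f(u)\ge N$. Apply the second inequality for $g=u+1,\dots,K-2$, then the first for $g=K-1$, and use $M\ge h(K-1)$.

**Theorem 3.** For $2\le\ell\le K-1$,

$$M^*\ge\frac Nu+1+\mathcal H_{K-2}-\mathcal H_u.$$

In particular, $M^*\ge N+\mathcal H_{K-2}$ for $\ell=K-1$.

With Theorem 2, this gives $M^*=\ln K+O(1)$ for $N=2$ and $\ell=K-1$. With Remark 1, it also shows that Theorem 1 is order-optimal among all codes whenever $q=O(1)$ or $\Gamma=O(N/u)$.

The argument above examines one group at a time. When many groups are served together, the overhead must also grow polynomially.

**Theorem 4.** Let $\ell=K-1$ and $n=\min(N-1,\lfloor K/3\rfloor)$. Then $M^*\ge N+(n/72)^{1/3}$.

*Proof.* See the Appendix. ∎

### B. Linear Codes

Let $1\le n\le N-1$, $g\ge2$ and $s\ge1$ satisfy $ng+2s+u-1\le K$. Choose disjoint sets $S_1,\dots,S_n$ of size $g$, sets $B,B'$ of size $s$, and a set $A$ of size $u-1$. The users in $S_a$ request $W_a$, and all other users request $W_N$. Choose one leader in each $S_a$, and call its other members *followers*.

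The proof counts linear relations among the caches. Each follower supplies one file's worth of relations. Most of these split into a relation that avoids $B$ and one that avoids $B'$, and secrecy limits how many can do so.

Let

$$\mathcal R=\Big\{(r_1,\dots,r_K):r_j\in Z_j,\ \sum_jr_j=0\Big\},$$

and let $\mathcal R_D$ be the subspace on which $r_j=0$ for all $j\in D$. Then

$$\dim\mathcal R_D=\sum_{j\notin D}H(Z_j)-H(Z_{D^c}). \tag{5}$$

*Relations supplied by decoding.* Let $k$ be a follower in $S_a$, let $l$ be its leader, and let $w\in W_a$. Both users decode $w$, so

$$w=z_k+x=z_l+x'$$

with $z_k\in Z_k$, $z_l\in Z_l$ and $x,x'\in X=\sum_jX_j$. Split $x-x'$ into components in the spaces $X_j\subseteq Z_j$. This turns $z_k-z_l+x-x'=0$ into a relation $r\in\mathcal R$ with $r_k\equiv w$ and $r_j\equiv0$ modulo $X$ for all $j\ne k,l$.

Let $\mathcal W$ be the external direct sum of the spaces $W_{d_k}$ over all followers $k$. Its dimension is $n(g-1)$. Applying the construction to a basis gives a linear map $\sigma:\mathcal W\to\mathcal R$ with

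$$\sigma(w)_k\equiv w_k\pmod X\quad\text{for every follower }k. \tag{6}$$

*Splitting the relations.* Let $\mathcal R'=\mathcal R_{A\cup B}+\mathcal R_{A\cup B'}$. Every relation has $r_j\in Z_j\cap Z_{-j}$, so $\mathcal R_A$ has codimension at most $\sum_{j\in A}I(Z_j;Z_{-j})$ in $\mathcal R$.

The two summands of $\mathcal R'$ intersect in $\mathcal R_{A\cup B\cup B'}$. By (5), the codimension of $\mathcal R'$ in $\mathcal R_A$ is $I(Z_B;Z_{B'}\mid Z_{(A\cup B\cup B')^c})$. Hence $\mathcal W'=\sigma^{-1}(\mathcal R')$ satisfies

$$\dim\mathcal W'\ge n(g-1)-\sum_{j\in A}I(Z_j;Z_{-j})-I(Z_B;Z_{B'}\mid Z_{(A\cup B\cup B')^c}). \tag{7}$$

*Using secrecy.* Fix a follower $k\in S=S_a$, and put $C=(S\cup A)^c$. This set is nonempty, has at most $\ell$ users, and does not request $W_a$. Thus $W_a\cap(X+Z_C)=0$.

If $r\in\mathcal R_{A\cup B}$, then $r_k$ lies in $Z_k\cap(Z_{S\setminus k}+Z_{C\setminus B})$. Modulo $Z_{C\setminus B}$, this space has dimension $I(Z_k;Z_{S\setminus k}\mid Z_{C\setminus B})$. The same holds with $B'$ in place of $B$. Now reduce (6) modulo $X+Z_C$, which is injective on $W_a$. We obtain

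$$\dim\{w_k:w\in\mathcal W'\}\le I(Z_k;Z_{S\setminus k}\mid Z_{C\setminus B})+I(Z_k;Z_{S\setminus k}\mid Z_{C\setminus B'}). \tag{8}$$

The sum of the left side over all followers is at least $\dim\mathcal W'$.

*Averaging.* Choose the sets and the leaders uniformly at random. Write $\gamma_i=\delta_{u-1+i}$, with $\gamma_i=0$ beyond the range of $\delta$.

By the chain rule, each term on the right of (8) has average $\sum_{i=s+1}^{s+g-1}\gamma_i$. The last term of (7) has average $\sum_{a,a'=1}^s\gamma_{a+a'-1}\le\sum_{i<2s}i\gamma_i$. Combining (7) and (8) gives

$$1\le2\sum_{i=s+1}^{s+g-1}\gamma_i+\frac{(u-1)\mu+\sum_{i<2s}i\gamma_i}{n(g-1)}. \tag{9}$$

*Summing over group sizes.* Let $n=b^2\le N-1$ for an integer $b\ge1$. Call a power of two $g\ge2$ *admissible* if $u/b\le g\le K/(6b^2)$. For such $g$, we have $b^2g+4bg+u\le K$, so (9) applies to $s=bg,(b+1)g,\dots,(2b-1)g$. Adding these $b$ inequalities and using $g-1\ge g/2$, we get

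$$b\le2\sum_{bg<i<2bg}\gamma_i+\frac{2u\mu}{bg}+\frac2{bg}\sum_{i<4bg}i\gamma_i. \tag{10}$$

Sum (10) over all admissible $g$.

- The intervals in the first term are disjoint, so it contributes at most $2\mu$.
- The second term is a geometric series with $g\ge u/b$, and contributes at most $4\mu$.
- In the third term, $\gamma_i$ occurs only for $g>i/(4b)$, so its total coefficient is at most $16$.

The smallest power of two that is at least $\max(2,u/b)$ is at most $2\max(b,u)/b$. Hence the number of admissible $g$ is at least $\log_2\big(K/(12b\max(b,u))\big)$. Therefore

$$\mu\ge\frac b{22}\log_2\frac K{12b\max(b,u)}\qquad\text{whenever }1\le b^2\le N-1. \tag{11}$$

If $q\ge24$, take $b=\lfloor q/24\rfloor\ge q/48$. Then (11) gives $\mu\ge\Gamma/1056$. If $q<24$, take $b=1$. Then

$$\Gamma\le24\log_2(2K/u)\le24(22\mu+5).$$

In both cases, $\max(\mu,1)\ge\Gamma/1056$.

By Remark 1, $M\ge\max(N/u,\mu,1)$. For $u=1$, Theorem 3 gives $M-N\ge1$, so $M-N\ge\max(\mu,1)$. Together with Theorem 1, this proves the main result.

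**Theorem 5.** For all $N\ge2$, $K\ge3$ and $\ell\in[K-1]$,

$$\max\Big\{\frac Nu,\frac\Gamma{1056}\Big\}\le M^*_{\rm lin}\le\frac{10N}u+404\,\Gamma.$$

For $\ell=K-1$,

$$M^*_{\rm lin}=N+\Theta\Big(\sqrt m\,\log\frac{2K}m\Big),\qquad m=\min(N,K).$$

## V. Many Users without Collusion

We now return to the model of [7]. Let $\ell=1$, $K\ge N$, $n=N-1$ and $\nu=n/K$. Here Theorem 5 only says that the minimum cache size is of constant order. We determine how it approaches one file.

### A. Achievability

We combine the scheme of [7] with the difference sharing of [18]. Fix $t\in[K-1]$. For $a<N$, encode $W_a-W_N$ with a Vandermonde $\big(t\binom{K-1}{t-1},t\binom Kt\big)$ non-perfect sharing scheme. Index the shares as $S^i_{a,T}$, with $|T|=t$ and $i\in T$, and store each one at the users in $T$. Set $S^i_{N,T}=0$.

The shares of user $k$ are uniform given the secret, and together with the secret they determine all other shares. Thus, for $k\notin T$, the share $S^i_{a,T}$ equals $c^i_{k,T}(W_a-W_N)$ plus a function of the shares of user $k$. For each $k$, the linear maps $c^i_{k,T}$ are jointly invertible.

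For each set $P$ of $t+1$ users and each $i\in P$, draw an independent key $\rho^i_P$ of the size of one share. User $i$ stores $\rho^i_P$. Each other $k\in P$ stores $\rho^i_P-c^i_{k,P\setminus k}(W_N)$. During delivery, user $i$ sends

$$\rho^i_P+\sum_{l\in P\setminus i}S^i_{d_l,P\setminus l}.$$

After subtracting its cached terms, user $k\in P\setminus i$ is left with $c^i_{k,P\setminus k}(W_{d_k})$, so it decodes its file.

Given the library, the cache of user $k$ and the signals with $k\notin P$ are jointly uniform. The other signals are functions of its cache and $W_{d_k}$, so the scheme is secure. Counting as in [7], with $n$ shared files, gives

$$M^*_{\rm lin}\le1+\frac1t+\frac{nt}{K-t}. \tag{12}$$

For $t=\lceil\nu^{-1/2}\rceil$, we have $t/K\le\min(2/3,\sqrt\nu+\nu)$, and the right side is at most $1+2\sqrt\nu+O(\nu)$.

### B. Lower Bound

Choose distinct users $J=(j_1,\dots,j_n)$ uniformly at random. User $j_a$ requests $W_a$, and all others request $W_N$. Write $H'$ for entropy conditioned on $W_N$, and define

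$$\kappa(Q)=\frac1K\sum_kH'(Z_k\mid Q),\qquad\eta=\mathbb E_J\,\kappa(X),\qquad r=\frac1K\,\mathbb E_JH'(X).$$

Every user has $H(Z_k\mid X)\le M-H(X_k)$. The file $W_N$ is independent of $X$, so conditioning on it lowers this entropy by one for each $k\notin J$. Averaging over the users gives

$$r+\eta\le M-1+\nu. \tag{13}$$

Secrecy at a user outside $J$ gives $H'(W_1,\dots,W_n\mid X)=n$. These files are determined by $(X,Z_J)$. Hence, for any $Q$ chosen without reference to $J$,

$$1\le\frac1n\,\mathbb E_JH'(Q\mid X)+\kappa(Q). \tag{14}$$

Assume for now that $\eta<1$.

*Unrestricted codes.* Draw users independently and uniformly, and let $Q_s$ consist of the caches of the first $s$. On average $H'(Q_s\mid X)\le s\eta$, so (14) gives $\mathbb E\,\kappa(Q_s)\ge1-s\eta/n$.

Given $(Q_s,W_N)$, the next cache therefore has average mutual information at least $1-\eta-s\eta/n$ with $X$. The chain rule gives

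$$Kr\ge\sum_{s\ge0}(1-\eta-s\eta/n)^+.$$

Thus $\eta>0$, and comparing the sum with an integral yields

$$r\eta\ge\frac\nu2(1-\eta)^2. \tag{15}$$

*Linear codes.* Work in the space $V$ of linear forms modulo $W_N$. On its subspaces, $\kappa$ is nonincreasing and submodular. Build a chain $0=Q_0\subset Q_1\subset\dots\subset V$ by choosing $Q_i\supsetneq Q_{i-1}$ to maximize

$$\tau_i=\frac{\kappa(Q_{i-1})-\kappa(Q_i)}{\dim(Q_i/Q_{i-1})}.$$

The chain does not depend on $J$, and the slopes $\tau_i\ge0$ are nonincreasing. Let

$$P_i=Q_i\cap(X+Q_{i-1}),\qquad w_i=\dim(Q_i/P_i),\qquad x_i=\dim(P_i/Q_{i-1}).$$

Then $\sum_ix_i=H'(X)$ and $\sum_{i\le j}w_i=H'(Q_j\mid X)$. Submodularity and the maximality of $\tau_i$ give

$$\kappa(X+Q_{i-1})-\kappa(X+Q_i)\ge\kappa(P_i)-\kappa(Q_i)\ge\tau_iw_i.$$

Sum over $i$, and from now on let $w_i$ and $x_i$ denote their averages over $J$. We obtain $\sum_i\tau_iw_i\le\eta$.

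For $\tau>0$, apply (14) to $Q_j$, where $j$ is the number of slopes above $\tau$. Since $\kappa(Q_j)=\sum_{i>j}\tau_i(x_i+w_i)$,

$$1-\eta\le\frac1n\sum_{i:\tau_i>\tau}w_i+\sum_{i:\tau_i\le\tau}\tau_ix_i.$$

Integrate over $\tau\in(0,y)$ and use $\tau_i(y-\tau_i)\le y^2/4$. This gives

$$(1-\eta)y\le\frac\eta n+\frac{Kry^2}4\qquad\text{for all }y>0,$$

and hence

$$r\eta\ge\nu(1-\eta)^2. \tag{16}$$

Finally, $r\eta\ge\theta(1-\eta)^2$ implies

$$r+\eta\ge\frac\theta\eta-2\theta+\eta\ge2\sqrt\theta-2\theta.$$

The bound $r+\eta\ge2\sqrt\theta-2\theta$ also holds when $\eta\ge1$. Substituting $\theta=\nu/2$ and $\theta=\nu$ into (13), and recalling (12), we obtain the following theorem.

**Theorem 6.** For $\ell=1$, $K\ge N$ and $\nu=(N-1)/K$,

$$M^*\ge1+\sqrt{2\nu}-2\nu,\qquad 1+2\sqrt\nu-3\nu\le M^*_{\rm lin}\le1+2\sqrt\nu+O(\nu).$$

## VI. Numerical Results

The table compares the bounds for $\ell=K-1$. Lower bounds are rounded down and upper bounds are rounded up.

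| $N$ | $K$ | Lower bound, all codes (Theorem 3) | Achievable (Theorem 2) | Pairwise keys |
|---|---|---|---|---|
| 30 | 30 | 33.9 | 45.4 | 88 |
| 100 | 100 | 105.1 | 136.7 | 298 |
| 100 | 10,000 | 109.7 | 197.9 | 20,098 |
| 2 | 10,000 | 11.7 | 15.8 | 20,000 |

For $\ell=1$, $N=2$ and $K=10{,}000$, the value $2+N/(K-1)$ is about $2.0002$. Theorem 6 and (12) give $1.0197\le M^*_{\rm lin}\le1.0202$ and $M^*\ge1.0139$.

## VII. Conclusions

We have determined the minimum cache size of linear D2D secure coded caching within a constant factor for every coalition size. Even when all but one of the users may collude, the keys need only grow logarithmically with $K$ for a fixed library. Without collusion and with $K\gg N$, the scheme of Zewail and Yener, combined with difference sharing, attains the best leading term above one file among linear codes.

The constants in Theorem 5 are not optimized, and the schemes use very long files. For nonlinear codes, two gaps remain. When $\ell=K-1$ and $N\ge K$, the overhead above $N$ lies between orders $K^{1/3}$ and $K^{1/2}$. When $\ell=1$, the constant in the square-root law lies between $\sqrt2$ and $2$.

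## Appendix: Proof of Theorem 4

The following lemma replaces the subspace intersections of Section IV-B.

**Lemma 2.** Let $W$ be a function of $(Y_1,P,O)$ and also of $(Y_2,P,O)$. Let $O$ be a function of $O'$, and put $\beta=I(Y_1,Y_2;P\mid O)$. For every integer $L\ge1$,

$$H(W\mid P,O')\le I(Y_1;Y_2\mid O')+\frac{I(Y_1;Y_2\mid O)}{L+1}+(2L+1)\beta.$$

*Proof.* Given $(Y_1,Y_2,O)$, draw $L$ copies of $(P,W)$, independently of each other and of $(P,W,O')$. Denote the tuples of copies by $\bar P$ and $\bar W$. Conditional independence gives

$$I(\bar P;Y_1,Y_2,P,W,O'\mid O)\le L\beta,\qquad I(P,\bar P;Y_1,Y_2\mid O)\le(L+1)\beta. \tag{17}$$

The $L+1$ pairs are exchangeable given $O$. Given $(P,\bar P,O)$, each of $Y_1$ and $Y_2$ determines $(W,\bar W)$. Therefore

$$\begin{aligned}(L+1)\,H(W\mid\bar W,P,\bar P,O)&\le H(W,\bar W\mid P,\bar P,O)\\&\le I(Y_1;Y_2\mid P,\bar P,O)\\&\le I(Y_1;Y_2\mid O)+(L+1)\beta.\end{aligned}$$

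In the same way,

$$H(\bar W\mid\bar P,O')\le I(Y_1;Y_2\mid\bar P,O')\le I(Y_1;Y_2\mid O')+L\beta.$$

Substitute these two bounds into

$$H(W\mid P,O')\le I(W;\bar P\mid P,O')+H(\bar W\mid\bar P,O')+H(W\mid\bar W,P,\bar P,O).$$

The first term on the right is at most $L\beta$ by (17), which completes the proof. ∎

If the two decoding conditions hold only up to conditional entropy $\epsilon$, the same proof adds a term $O(L\epsilon)$. Our choice of $L$ will not depend on $F$, so this term vanishes.

Let $E=M-N$, so that $E\ge1$ by Theorem 3. For $0\le s\le n$, choose disjoint pairs $S_1,\dots,S_n$ and a set $B$ of $s$ further users. The pair $S_a=\{k,l\}$ requests $W_a$, and all users outside the pairs request $W_N$. Apply Lemma 2 with $W=W_a$, $Y_1=Z_k$, $Y_2=Z_l$, $P=Z_B$ and

$$O=(X_{B^c},Z_{S_1},\dots,Z_{S_{a-1}}),\qquad O'=(X_k,X_l,Z_{(B\cup S_a)^c}).$$

Secrecy against $S_a^c$ gives $H(W\mid P,O')=1$.

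Conditioning on a function of one argument cannot increase mutual information. Hence

$$I(Y_1;Y_2\mid O')\le I(Z_k;Z_l\mid Z_{(B\cup S_a)^c}),$$

and the right side has average $\delta_{s+1}$. Since $O$ consists of $X_k$ and a function of $Z_{-k}$, we also have

$$I(Y_1;Y_2\mid O)\le I(Z_k;Z_{-k})\le E.$$

By the chain rule, the $n$ values of $\beta$ sum to at most

$$I(Z_{B^c};Z_B)\le\sum_{j\in B}I(Z_j;Z_{-j})\le sE.$$

Take $L=\lfloor4E\rfloor$, so that $E/(L+1)\le1/4$ and $2L+1\le9E$. Averaging over $a$ and over the choice of the sets gives

$$\delta_{s+1}\ge\frac34-\frac{9sE^2}n.$$

Thus $\delta_{s+1}\ge1/2$ for every integer $s$ with $0\le s\le n/(36E^2)$. It follows that $E\ge\mu\ge n/(72E^2)$, which proves Theorem 4. ∎
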